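# Nearly optimal prediction and exact error bounds for every design in quasi-polynomial time: independent symmetric unimodal priors and Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian frequentist bounds contain an unknown function with exact probability and need no posterior sampling. They are built around a linear estimate, however, which can be far less accurate than the posterior mean when the prior is sparse or heavy-tailed. We show that almost all of this loss can be recovered, however ill-conditioned the design. We consider linear models with Gaussian noise and independent parameters of known law. Let $L$ be the logarithm of a bound on the dimensions and on the signal amplitudes. We construct an estimator that takes $\exp(O(L^3))$ operations. For symmetric unimodal priors, its prediction risk is at most $O(L^5)$ times one plus the Bayes risk, in units of the noise variance. For the same priors it yields exact 95% and 99% balls for the function values, with mean squared radius optimal in the same sense. For any independent prior with $k$ nonzero parameters on average, the risk is $O((1+k)L^5)$. The algorithm is quasi-polynomial, and we do not obtain polynomial time.

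*Key words:* uncertainty quantification; sparse estimation; non-Gaussian priors; ill-conditioned regression; computational complexity

## 1 Introduction

Consider the reconstruction of a function from $n$ noisy samples, when the function is a linear combination of $m$ known features with random coefficients. If the coefficients and the noise are Gaussian, the posterior mean and its uncertainty are obtained by linear algebra. Under spike-and-slab, horseshoe or Student's $t$ priors the posterior can have many modes, and in general nothing guarantees that a simulation will explore it in reasonable time.

The Bayesian frequentist bounds (BFB) of Baggio, Carè, Scampicchio and Pillonetto [1], which extend sign-perturbed sums [11], avoid the posterior. They require coverage over joint realizations of parameters and noise, and achieve it exactly for known laws of any form. The regions are built around the regularized least squares estimate, whose squared prediction error can be of order $n$ even if only a few coefficients are nonzero. This leaves a basic question. *Can one compute, for every design, exact bounds about as small as the posterior would give?*

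The difficulty lies in the centre of the region. Existing nonlinear estimators have the following limitations (denoted with NL-L).

**NL-L1** Posterior averages and exponential weights attain optimal sparse prediction rates for every design [22], but they sum over exponentially many supports. Efficient methods with guarantees, such as message passing [2] and the samplers of [17,20], need random or otherwise restricted designs.

**NL-L2** The LASSO attains these rates under restricted eigenvalue conditions [4], or for random supports under incoherence [8]. Closely spaced kernel sections and poorly exciting inputs violate such conditions.

**NL-L3** The closest result is due to Chandrasekaran, Meka and Stavropoulos [9]. For any design and a random support of size $k$, they reach average prediction error $\delta$ in polynomial time from $\mathrm{poly}(k,\log m,1/\delta)$ samples. This falls short of the statistical rate $k\log m/\delta$, and it concerns sparse vectors only.

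There are also negative results. For coefficient vectors chosen adversarially in view of the design, lower bounds are given in [14,23], and [6,16] give evidence that efficient algorithms need about $k^2$ samples. For priors with dependent components, posterior sampling is cryptographically hard [13].

We show that these obstacles disappear, up to logarithmic factors and in quasi-polynomial time, in the fully specified setting of [1] with Gaussian noise. In that setting the parameters are independent with known laws, and performance is averaged over repeated experiments. The accuracy we reach is that of an oracle who is told the magnitude of every parameter. For symmetric unimodal priors, no procedure can improve on that oracle by more than a constant. Compared with [9], we obtain the statistical rate up to logarithms and cover non-sparse priors. In exchange we need the prior to be known and we use more time.

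Technically, the estimator applies the LASSO repeatedly. The regressors in each round are finite differences of the previous estimator. A Hardy-type inequality on Poisson space shows that, after smoothing, a sparse combination of these differences removes a definite fraction of the remaining error, with no reference to the design.

Section 2 states the problem and Section 3 explains the idea. Section 4 contains the algorithms and the main theorems, and Section 5 gives examples. Section 6 treats prediction at a new input. All proofs are in the Appendix.

## 2 Problem statement

We use the model of [1],
$$y=A\theta^0+B\nu,\qquad \theta^0=\mu+C\omega ,$$
where $A\in\mathbb R^{n\times m}$, $C$, $\mu$ and the invertible matrix $B$ are known. With $H=B^{-1}AC$ and $z=B^{-1}(y-A\mu)$, it becomes
$$z=x+\nu,\qquad x=H\omega=\sum_{i=1}^m\omega_ih_i. \tag{1}$$
The target $x$ is the vector of noiseless outputs, centred and expressed in noise units. The matrix $H$ is arbitrary, and zero columns are discarded.

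**Assumption 1** *The noise is $\nu\sim\mathcal N(0,I)$. The components of $\omega$ have known laws and are independent of each other and of $\nu$.*

**Assumption 2** *A number $Q\ge\max(n,m,100)$ is given such that*
$$\mathbb P\big(\max_i|\omega_i|\,\|h_i\|>Q\big)\le n^{-2}.$$

Such a $Q$ always exists, and we put $L=\log Q$. If the column norms are polynomial in $n+m$ and the priors obey a fixed power-law tail bound, one can take $L=O(\log(n+m))$. Small singular values of $H$ play no role.

For $S\succeq0$ let $\mathrm{df}(S)=\operatorname{tr}[S(S+I)^{-1}]$. Define
$$\Sigma(\omega)=\sum_i\omega_i^2h_ih_i^\top,\qquad d=\mathbb E\,\mathrm{df}(\Sigma(\omega)),\qquad R^\star=\inf_f\mathbb E\|f(z)-x\|^2 .$$
Thus $R^\star$ is the Bayes risk. For symmetric priors, $d$ is the risk of the best linear estimator that is told all the $|\omega_i|$. Since $\mathrm{df}(S)\le\operatorname{rank}S$,
$$d\le \mathbb E\,\#\{i:\omega_i\ne0\}. \tag{2}$$
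A law is *symmetric unimodal* if it is a mixture of uniform laws on intervals $[-R,R]$ with $R\ge0$. An atom at zero is allowed.

Our problem is to compute a ball that contains $x$ with prescribed probability and has squared radius close to $d$.

**Remark 1** We count operations on real numbers. A draw from a standard scalar distribution or from a prior has unit cost, as does an evaluation of a prior distribution function. Spectral decompositions have polynomial cost. All constants in $O(\cdot)$ are absolute.

## 3 Overview of the LASSO and the new recursion

Suppose that $x$ is a sum of about $k$ independent vectors, called atoms, from a known finite list. The LASSO has one guarantee that holds for every design, its *slow rate* [7]. If a vector is approximated by $\sum_a b_ac_a$, the LASSO with regressors $c_a$ matches that approximation up to an additional squared error $4\lambda\sum_a|b_a|\|c_a\|$. Here $\lambda$ is the noise level times a logarithmic factor.

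When the atoms are much larger than the noise, this gives a useful first reduction of the error. It cannot simply be repeated, because the residual is no longer a sparse combination of the atoms.

We therefore change the regressors. Given an estimator $f$, put
$$c_a=a-f(z)+f(z-a).$$
This vector can be computed for every candidate $a$. If $a$ is present in $x$, then $c_a$ is the change in the error of $f$ caused by that atom. Suppose the atoms have Poisson counts. Then the sum of $c_a$ over the atoms present is, up to a computable term, the Poisson number operator applied to the error. This operator has spectral gap one, whatever the atoms are. So a sparse combination of the $c_a$ is a descent direction, and the LASSO can compete with it without knowing which atoms are present.

Two difficulties remain.

First, the number operator is unbounded, so a step of useful length may overshoot. We smooth $f$ by adding simulated atoms to its argument. For a suitable random number of added atoms, the smoothed direction is still a descent direction for the *unsmoothed* error (Lemma 2).

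Second, part of the error may depend on the noise alone, as it does for $f(z)=z$. We control that part by starting from a large artificial noise level and averaging the added noise away gradually.

## 4 Bayesian frequentist bounds of nearly minimal size

We first treat a compound Poisson signal. Let $\Lambda$ be a measure with finite support in $\mathbb R^n\setminus\{0\}$ such that $\Lambda(a)=\Lambda(-a)$. Suppose that $Q\ge100$ bounds $n$, the number of atoms, their norms and the total mass of $\Lambda$. Put
$$k_\Lambda=\sum_a\Lambda(a)\min(1,\|a\|^2).$$
Let $\mathcal D$ be the set of atoms with $\|a\|>1$. We use three independent processes:

- $S_\rho=\sum_{a\in\mathcal D}N_a\,a$, where the $N_a$ are independent Poisson variables with means $\rho\Lambda(a)$;
- $W_s$, the analogous sum over the atoms outside $\mathcal D$, with means $s\Lambda(a)$;
- $G_s$, a standard Brownian motion in $\mathbb R^n$.

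Set
$$\varepsilon=1/\lceil L\rceil,\qquad\beta=\varepsilon/2,\qquad\gamma=\varepsilon/4,\qquad s_t=\Big(\frac{1+\varepsilon^2}{1-\gamma}\Big)^{T-t},$$
where $T=O(L^2)$ is the least integer for which $s_0\ge Q^3$. Let $M$ be a sufficiently large fixed power of $Q$.

Algorithm 1 defines randomized estimators $f_t(z,\rho)$, $\rho\ge1$, for the experiment
$$z=x+G_{s_t},\qquad x=S_\rho+W_{s_t}. \tag{3}$$

---

**Algorithm 1** Recursive LASSO on finite differences

Set $f_0=0$, and set $f_t(\cdot,\rho)=0$ whenever $\rho>Q^3$. Otherwise compute $f_{t+1}(z,\rho)$ as follows, with $s=s_{t+1}$.

1. Draw $U\sim\mathcal N(0,sI)$ and a copy $W^\circ$ of $W_{\varepsilon^2s}$. Put
$$z_1=z+W^\circ+\varepsilon U,\qquad z_2=z+W^\circ-U/\varepsilon .$$

2. Define
$$\bar f(v,\rho)=\mathbb E\big[\zeta f_t(\zeta(v+W'+G'),\rho)\big],\qquad \tilde f(v,\rho)=\mathbb E\,\bar f(v+S',\rho').$$
Here $\zeta$ is a random sign and $(W',G')$ is a copy of $(W_{\gamma s_t},G_{\gamma s_t})$. Also $\rho'=\rho\exp(\varepsilon E)$ with $E$ standard exponential, and $S'$ is a copy of $S_{\rho'-\rho}$. Approximate each value needed below by an average of $M$ independent calls to $f_t$.

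3. For $a\in\mathcal D$ compute $c_a=a-\tilde f(z_1,\rho)+\tilde f(z_1-a,\rho)$, and put
$$p=(1-\beta)\bar f(z_1,\rho)+\beta\tilde f(z_1,\rho)+\beta\rho\sum_{a\in\mathcal D}\Lambda(a)c_a .$$

4. With $\lambda^2=32Ls(1+\varepsilon^{-2})$, let $\hat b$ be the result of $M$ proximal gradient steps, started at zero and using normalized regressors, on
$$\Big\|z_2-p-\sum_ab_ac_a\Big\|^2+2\lambda\sum_a|b_a|\,\|c_a\| .$$

5. Return the projection of $p+\sum_a\hat b_ac_a-W^\circ$ onto the ball of radius $Q^7$ around the origin.

---

Step 1 uses the Gaussian splitting known as data fission [19]. To estimate $x=S_1+W_1$ from $z=x+G_1$, draw $\rho$ with density $2\rho^{-3}$ on $[1,\infty)$. If $\rho>Q^3$, return zero. Otherwise draw a copy $S'$ of $S_{\rho-1}$ and return $f_T(z+S',\rho)-S'$.

**Proposition 1** *For every such $\Lambda$, this estimator takes $\exp(O(L^3))$ operations and has mean squared error $O((1+k_\Lambda)L^4)$.*

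Algorithm 2 reduces (1) to this case. Let $\bar\omega_i$ be zero if $|\omega_i|\|h_i\|>Q$. Otherwise let it be $\omega_i$ rounded towards zero to a multiple of $Q^{-3}/\|h_i\|$.

---

**Algorithm 2** Estimator for model (1)

1. Draw $\omega'$ from the prior. Let $P$ project onto the span of the eigenvectors of $\Sigma(\omega')$ with eigenvalue at most one.

2. Let $\Lambda=3L\sum_i[\mathrm{law}(\bar\omega_iPh_i)+\mathrm{law}(-\bar\omega_iPh_i)]$, with the origin removed.

3. Draw independent Poisson variables $K_i,K_i'$ of mean $3L$. Let $\eta_i$ be the sum of $(K_i-1)_+$ independent copies of $\bar\omega_i$, minus the sum of $K_i'$ further copies.

4. Apply the estimator of Proposition 1 to $Pz+PH\eta$, in the range of $P$ and with $Q^6$ in place of $Q$. Subtract $PH\eta$ from the result and add $(I-P)z$.

5. Return the projection $\hat x$ of this vector onto the ball of radius $n$ around $z$.

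---

**Theorem 1 (Prediction risk)** *Under Assumptions 1 and 2, for every $H$, Algorithm 2 takes $\exp(O(L^3))$ operations and satisfies*
$$\mathbb E\|\hat x-x\|^2=O\big((1+d)L^5\big). \tag{4}$$
*If every $\omega_i$ is symmetric unimodal, then $d\le2\pi^2R^\star$, and hence*
$$\mathbb E\|\hat x-x\|^2=O\big((1+R^\star)L^5\big).$$

The radius is calibrated by the ranking principle of [1,11]. Simulate $r-1$ independent experiments from (1), run Algorithm 2 on each, and let $\Delta$ be the largest error norm. Let $\mathcal X(z)$ be the ball with centre $\hat x$ and radius $\Delta$.

To break ties, give all $r$ experiments independent uniform labels. Include the boundary of the ball if a simulated experiment with error $\Delta$ has a larger label than the real one.

**Theorem 2 (Exact inclusion and size)** *Under Assumptions 1 and 2, for every $H$ and every integer $r\ge2$,*
$$\mathbb P(x\in\mathcal X(z))=1-1/r,\qquad \mathbb E\Delta^2=O\big(r(1+d)L^5\big).$$
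*Suppose also that every $\omega_i$ is symmetric unimodal. Consider any ball, computed from $z$ at any cost and possibly randomized, that contains $x$ with probability at least $0.9$. Its radius $\Delta'$ satisfies $1+d=O(1+\mathbb E\Delta'^2)$.*

For such priors, the 95% and 99% balls therefore satisfy $\mathbb E\Delta^2=O(L^5(1+\mathbb E\Delta'^2))$ against every valid competitor. These are statements about function values. They do not bound $\theta^0$ in directions that $A$ does not observe.

## 5 Examples

### 5.1 Sparse priors

Let $\omega_i$ be nonzero with probability $p_i$, with any known amplitude law, and put $k=\sum_ip_i$. By (2), the risk is $O((1+k)L^5)$ for every design.

For comparison, take $m=n$, $H=nI$, $p_i=k/n$ with $k\ge1$, and standard Gaussian amplitudes. Each $x_i$ has variance at least one, so every linear estimator has risk at least $n/2$. This includes the centre used in [1].

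### 5.2 Continuous shrinkage priors

With fixed hyperparameters, the Laplace, Student's $t$, horseshoe and bridge priors are symmetric unimodal. So are their mixtures with an atom at zero or with a narrow centred Gaussian. Both theorems apply in full, and the law may change from one coordinate to the next. No moments are required.

### 5.3 System identification

Let $A$ be the Toeplitz matrix of an exogenous input and let $C$ be a factor of a stable spline kernel. Sparse or heavy-tailed components of $\omega$ then model abrupt features of the impulse response. Theorem 2 bounds the noiseless output without any excitation condition.

## 6 Bounds at a new input

Now let $H$ have $n+1$ random rows, independent of $(\omega,\nu)$. All the rows are known, but only the first $n$ outputs are measured. We want to estimate the last noiseless output $x_*$. We fill it in by denoising at decreasing noise levels, an idea used in imaging [15].

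Let $J=\lceil2\log_2Q\rceil$, $\sigma_j=2^{J-j}$ and $u_0=0$. For $j=0,\dots,J$, do the following.

1. Add independent $\mathcal N(0,\sigma_j^2-1)$ noise to each measurement, and append a draw from $\mathcal N(u_j,\sigma_j^2)$.
2. Permute the rows at random, divide the data and $H$ by $\sigma_j$, and run Algorithm 2.
3. Let $u_{j+1}$ be $\sigma_j$ times the estimate for the appended row.

Centre an interval at $u_{J+1}$, and calibrate its half-width $\Delta$ as before by $r-1$ simulations with the same $H$.

**Theorem 3** *Suppose that the rows of $H$ are exchangeable. Suppose also that Assumptions 1 and 2 hold almost surely, given $H$, for the model with $n+1$ rows and a fixed $Q$. Put $K=(1+\mathbb Ed)L^5$. The interval takes $r\exp(O(L^3))$ operations and contains $x_*$ with probability $1-1/r$, given $H$. For every $\tau>0$,*
$$\mathbb P\big(\Delta>\tau\sqrt{K/n}\big)=O\big(r/\tau+rL\sqrt{K/n}\big).$$

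Take, for example, the priors of Section 5.1, a fixed $r$, and independent inputs from any common distribution satisfying Assumption 2. Once $n$ is large compared with $(1+k)L^7$, the half-width is of order at most $\sqrt{(1+k)L^5/n}$ in probability.

## 7 Conclusions

For independent symmetric unimodal priors and Gaussian noise, an ill-conditioned design is not an exponential obstacle to nearly optimal prediction or to nearly smallest exact balls. The averaging over parameters that makes the bounds of [1] exact also makes an accurate centre computable in quasi-polynomial time.

The result concerns complexity. The recursion is too expensive for practical use, and the powers of $L$ have not been optimized. We leave open whether polynomial time suffices, and whether the same size can be reached when the laws are only known to be symmetric.

## 8 Appendix

### 8.1 Proof of Proposition 1

We first recall some facts about the counts $N=(N_a)_{a\in\mathcal D}$; see [18]. The Charlier polynomials $C_u$, indexed by multi-indices $u$, are defined by
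$$\prod_a(1+w_a)^{N_a}\exp(-\rho\Lambda(a)w_a)=\sum_uC_u(N,\rho)\,w^u/u! .$$
For fixed $\rho$ they form an orthogonal basis, with
$$\mathbb EC_u^2=\rho^{|u|}u!\prod_a\Lambda(a)^{u_a}.$$
They are martingales when $\rho$ increases and independent counts are added. The number operator is
$$\mathcal LF=\sum_aN_a[F(N)-F(N-1_a)]-\rho\sum_a\Lambda(a)[F(N+1_a)-F(N)].$$
It satisfies $\mathcal LC_u=|u|C_u$. On functions of polynomial growth it is symmetric, and
$$\mathbb E\langle F,\mathcal LF\rangle=\mathbb E\sum_aN_a\|F(N)-F(N-1_a)\|^2. \tag{5}$$

From now on $\rho$ is random with density $2\rho^{-3}$ on $[1,\infty)$, so that $\mathbb E\rho=2$. Let
$$\mathcal R_t=\mathbb E\|f_t(z,\rho)-x\|^2$$
in experiment (3).

Fix $t$ and consider the computation of $f_{t+1}$. Put $x_1=x+W^\circ$. The Gaussian vectors $z_1-x_1$ and $\xi=z_2-x_1$ are uncorrelated, and hence independent. Let $Z$ be the pair formed by the small-atom part and the Gaussian part of $z_1$. Since $s(1+\varepsilon^2)=(1-\gamma)s_t$, it has the law of $(W,G)$ at time $(1-\gamma)s_t$. It is independent of $(\rho,N)$.

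Until the last part of the proof we use the exact expectations in Step 2. Define the following functions of $(\rho,N,Z)$:
$$e=x_1-\bar f(z_1,\rho),\qquad \psi=x_1-\tilde f(z_1,\rho).$$
Both $\bar f$ and $\tilde f$ are bounded by $Q^7$ and vanish for $\rho>Q^3$. So $e$, $\psi$ and $\mathcal L\psi$ are square integrable. Let $e_j$ and $\psi_j$ be their components of Charlier degree $j$, at fixed $(\rho,Z)$. In particular $e_0=\mathbb E[e\mid\rho,Z]$.

**Lemma 1** *We have $\mathbb E\|e\|^2\le\mathcal R_t$ and*
$$\mathbb E\|e\|^2-\gamma\,\mathbb E\|e-e_0\|^2\le(1-\gamma)\mathcal R_t .$$

**Proof.** Let $F$ be the error of $\zeta f_t(\zeta\,\cdot,\rho)$ in (3), averaged over $\zeta$ and over the internal randomness of $f_t$. The experiment is symmetric, so Jensen's inequality gives $\mathbb E\|F\|^2\le\mathcal R_t$.

Split $[0,s_t]$ into $1/\gamma$ equal intervals. Given $(\rho,N)$, $F$ is a symmetric function of the corresponding independent, identically distributed increments of $(W,G)$. Averaging over the last increment gives $e$, because $\mathbb EW'=0$. This proves the first claim.

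We now use the argument of [12]. In the Hoeffding decomposition of $F$, this averaging retains a fraction $1-j\gamma$ of the squared norm of the terms of order $j$. With $\bar e=\mathbb E[e\mid\rho,N]$, it follows that
$$\mathbb E\|e\|^2-\mathbb E\|\bar e\|^2\le(1-\gamma)(\mathcal R_t-\mathbb E\|\bar e\|^2).$$
The function $\bar f$ is odd, so $\mathbb E[e_0\mid\rho,N]=\mathbb E[e\mid\rho]=0$. Hence $\bar e=\mathbb E[e-e_0\mid\rho,N]$, and $\mathbb E\|\bar e\|^2\le\mathbb E\|e-e_0\|^2$. The second claim follows. □

**Lemma 2** *For every $j\ge0$,*
$$\mathbb E\langle e_j,\psi_j\rangle\ge(1-\varepsilon+\varepsilon j/2)\,\mathbb E\|\psi_j\|^2 .$$

**Proof.** Fix $u$ with $|u|=j$. Let $F(\rho)$ and $g(\rho)$ be the coefficients of $C_u$ in $e$ and $\psi$. They belong to the Hilbert space of square-integrable vector functions of $Z$.

By the martingale property and $\mathbb ES'=0$,
$$g(\rho)=\mathbb E\,F(\rho\exp(\varepsilon E))=\frac{\rho^{1/\varepsilon}}{\varepsilon}\int_\rho^\infty F(v)\,v^{-1-1/\varepsilon}\,dv .$$
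So $g$ is locally absolutely continuous and $F=g-\varepsilon\rho g'$ almost everywhere.

For $\rho>Q^3$ we have $e=\psi=x_1$, and $\sum_{a\in\mathcal D}\Lambda(a)a=0$. On that range $g$ is therefore constant if $j\le1$ and zero if $j\ge2$. In both cases $\rho^{j-2}\|g\|^2\to0$ at infinity. Integration by parts, as in Hardy's inequality, gives
$$\int_1^\infty\rho^{j-3}\langle F,g\rangle\,d\rho=\Big(1+\frac{\varepsilon(j-2)}2\Big)\int_1^\infty\rho^{j-3}\|g\|^2d\rho+\frac\varepsilon2\|g(1)\|^2 .$$
Drop the last term, multiply by $2u!\prod_a\Lambda(a)^{u_a}$, and sum over $|u|=j$. □

**Lemma 3** *Let $e^\star=e-\beta(e-\psi)-\beta\mathcal L\psi$ and $\mathcal E=\mathbb E\langle\psi,\mathcal L\psi\rangle$. Then*
$$\mathbb E\|e^\star\|^2+\tfrac\beta2\mathcal E\le(1-\gamma+2\varepsilon^2)\mathcal R_t .$$

**Proof.** Sum Lemma 2 over $j$, first with weight one and then with weight $j$. This gives
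$$\mathbb E\langle e-\psi,\psi\rangle\ge-\varepsilon\,\mathbb E\|\psi\|^2,\qquad \mathbb E\langle e,\mathcal L\psi\rangle\ge(1-\varepsilon)\mathcal E+\tfrac\varepsilon2\mathbb E\|\mathcal L\psi\|^2 .$$
Since $\varepsilon\le1/4$, the first inequality and Cauchy–Schwarz give $\mathbb E\|\psi\|^2\le2\,\mathbb E\|e\|^2$. Expanding the square,
$$\begin{aligned}\mathbb E\|e^\star\|^2\le{}&\mathbb E\|e\|^2+2\beta\varepsilon\,\mathbb E\|\psi\|^2-2\beta(1-\beta)\,\mathbb E\|e-\psi\|^2\\&-2\beta(1-\varepsilon)\mathcal E-(\beta\varepsilon-2\beta^2)\,\mathbb E\|\mathcal L\psi\|^2 .\end{aligned}$$
The last coefficient is zero. Therefore
$$\mathbb E\|e^\star\|^2+\tfrac\beta2\mathcal E\le(1+2\varepsilon^2)\,\mathbb E\|e\|^2-\beta\big(\mathbb E\|e-\psi\|^2+\mathcal E\big).$$
Moreover $\mathcal E=\sum_jj\,\mathbb E\|\psi_j\|^2\ge\mathbb E\|\psi-\psi_0\|^2$, so
$$\mathbb E\|e-e_0\|^2\le2\,\mathbb E\|e-\psi\|^2+2\mathcal E .$$
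Since $\beta/2=\gamma$, Lemma 1 completes the proof. □

**Proof of Proposition 1.** The proof has three parts.

*A sparse comparator.* If $N_a\ge1$, then $c_a=\psi(N)-\psi(N-1_a)$. For every $a$ we also have $c_{-a}=\psi(N)-\psi(N+1_a)$. By the symmetry of $\Lambda$ and by (5),
$$\mathcal L\psi=\sum_a(N_a+\rho\Lambda(a))c_a,\qquad \mathcal E=\mathbb E\sum_aN_a\|c_a\|^2 .$$
Hence the coefficients $b_a=\beta N_a$ satisfy $x_1-p-\sum_ab_ac_a=e^\star$.

The vector $\xi$ has covariance $s(1+\varepsilon^{-2})I$, and it is independent of $x$, $x_1$, $p$ and the $c_a$. So, with conditional probability at least $1-2Q^{-15}$,
$$|\langle\xi,c_a\rangle|\le\lambda\|c_a\|\quad\text{for all }a. \tag{6}$$
Let $\hat b$ be an exact minimizer in Step 4. Compare the objective at $\hat b$ and at $b$, and use (6) on the cross term. This gives the slow-rate inequality
$$\begin{aligned}\Big\|x_1-p-\sum_a\hat b_ac_a\Big\|^2&\le\|e^\star\|^2+4\lambda\beta\sum_aN_a\|c_a\|\\&\le\|e^\star\|^2+\frac\beta2\sum_aN_a\|c_a\|^2+8\beta\lambda^2\sum_aN_a .\end{aligned} \tag{7}$$
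The left side is the squared error before the projection in Step 5. Since $\mathbb E\sum_aN_a\le2k_\Lambda$, Lemma 3 bounds the expectation of the right side by
$$(1-\gamma+2\varepsilon^2)\mathcal R_t+16\beta\lambda^2k_\Lambda .$$

*Truncations and approximations.* Each of the following adds $O(1)$ to $\mathcal R_{t+1}$. We use $s\le s_0\le2Q^3$.

- For $\rho>Q^3$ the output is zero. The contribution is at most $\int_{Q^3}^\infty2\rho^{-3}(\rho Q^3+sQ)\,d\rho=O(1)$. In the remaining items $\rho\le Q^3$, so that $\mathbb E\|x\|^4=O(Q^{12})$.
- The projection does not increase the error if $\|x\|\le Q^7$. Otherwise the error is at most $2\|x\|$, which contributes at most $4Q^{-14}\mathbb E\|x\|^4$.
- Failure of (6) contributes at most $2Q^{-15}\mathbb E(\|x\|+Q^7)^2$.
- Each Monte Carlo average has conditional mean squared error at most $Q^{14}/M$ and is independent of $\xi$. So (6) and (7) hold for the computed $p$ and $c_a$, with $e^\star$ replaced by the computed residual at $b$. The $N_a$ have moments bounded by powers of $Q$. By Cauchy–Schwarz, the expectation of the right side of (7) changes by at most $Q^{O(1)}/\sqrt M$.
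- In normalized coordinates, the gradient of the quadratic term is $2Q$-Lipschitz, and a minimizer has norm at most $\|z_2-p\|^2/(2\lambda)$. By [3, Theorem 3.1], $M$ steps leave an objective gap of at most $Q/M$ times the square of this norm. The gap is added to (7), and its expectation is $Q^{O(1)}/M$.

*Iteration.* We have shown that
$$\mathcal R_{t+1}\le(1-\gamma+2\varepsilon^2)\mathcal R_t+O\big(s_{t+1}(1+k_\Lambda)L^2\big).$$
Dividing by $s_{t+1}$ gives
$$\frac{\mathcal R_{t+1}}{s_{t+1}}\le(1+4\varepsilon^2)\frac{\mathcal R_t}{s_t}+O\big((1+k_\Lambda)L^2\big).$$
Initially $\mathcal R_0\le2Q^3+s_0k_\Lambda\le s_0(2+k_\Lambda)$. Since $T=O(L^2)$, $\varepsilon^2T=O(1)$ and $s_T=1$, we obtain $\mathcal R_T=O((1+k_\Lambda)L^4)$.

The final estimator has risk at most $\mathcal R_T$. Indeed, the two errors agree for $\rho\le Q^3$, and for larger $\rho$ we have $\mathbb E\|x\|^2\le\mathbb E\|x+S'\|^2$.

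Each call makes $Q^{O(1)}$ calls to the previous level and performs $Q^{O(1)}$ other operations. The total cost is $Q^{O(T)}=\exp(O(L^3))$. □

### 8.2 Proof of Theorem 1

The first part establishes (4), and the second compares $d$ with $R^\star$.

*Upper bound.* We begin with a leverage argument of the kind used in [10]. Each eigenvalue above one contributes at least $1/2$ to $\mathrm{df}$, so $\mathbb E\operatorname{rank}(I-P)\le2d$.

Let $\Sigma_{-i}$ be $\Sigma(\omega')$ without its $i$-th term, and put $v_i=\omega_i^2h_i^\top(\Sigma_{-i}+I)^{-1}h_i$. Since
$$P\preceq2(\Sigma(\omega')+I)^{-1}\preceq2(\Sigma_{-i}+I)^{-1},$$
we have
$$\min(1,\bar\omega_i^2\|Ph_i\|^2)\le\min(1,2v_i)\le\frac{3v_i}{1+v_i}.$$
Replacing $\omega_i$ by $\omega_i'$ does not change the law of $v_i$. After this replacement, the Sherman–Morrison formula gives $\sum_iv_i/(1+v_i)=\mathrm{df}(\Sigma(\omega'))$. Hence $\mathbb Ek_\Lambda\le18Ld$.

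The measure $\Lambda$ has at most $2Q^5$ atoms, of norm at most $Q$, and mass at most $6LQ$. So Proposition 1 applies with $Q^6$.

Outside the event in Assumption 2, $\|H\omega-H\bar\omega\|\le Q^{-2}$. We can therefore couple $\nu$ with a standard Gaussian $\bar\nu$, independent of $\omega$, so that $z=H\bar\omega+\bar\nu$ except with additional probability $Q^{-2}$. Also, all the $K_i$ are positive except with probability $mQ^{-3}$.

Thus, outside an event of probability $3n^{-2}$, the input in Step 4 equals
$$\sum_i\big(\mathbf 1\{K_i\ge1\}\bar\omega_i+\eta_i\big)Ph_i+P\bar\nu .$$
Given $P$, this vector has exactly the law required by Proposition 1. On the good event, the error before Step 5 is at most the error in that proposition plus $\|(I-P)\bar\nu\|+Q^{-2}$. Its contribution to the risk is
$$O\big((1+Ld)L^4+d\big)=O\big((1+d)L^5\big).$$

If $\|\nu\|\le n$, Step 5 does not increase the error and caps it at $2n$. The exceptional event then contributes at most $12$. If $\|\nu\|>n$, the error is at most $2\|\nu\|$, which contributes at most $4\,\mathbb E\|\nu\|^4/n^2\le12$. This proves (4).

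*Comparison with the Bayes risk.* Write $\omega_i=R_iU_i$, where $U_i$ is uniform on $[-1,1]$ and all the variables are independent. The uniform density is the equal mixture of the densities $\cos^2(\pi u/2)$ and $\sin^2(\pi u/2)$. Let $\mathcal I$ be the set of indices drawn from the first component.

Reveal $\mathcal F=(R,\mathcal I,(U_i)_{i\notin\mathcal I})$ to the estimator. Let $D$ have columns $R_ih_i$ for $i\in\mathcal I$, so that $x$ equals $DU_{\mathcal I}$ plus a known vector.

The first density has Fisher information $\pi^2$. The matrix van Trees inequality [21] therefore bounds the error covariance of any estimator of $U_{\mathcal I}$, given $\mathcal F$, from below by $(\pi^2I+D^\top D)^{-1}$. With $V=\operatorname{tr}\operatorname{Cov}(x\mid z,\mathcal F)$, this gives
$$\mathbb E[V\mid\mathcal F]\ge\Phi:=\mathrm{df}(DD^\top/\pi^2). \tag{8}$$

The function $\mathrm{df}$ is increasing and satisfies $\mathrm{df}(S/\pi^2)\ge\mathrm{df}(S)/\pi^2$. It is also subadditive, because $(S_1+S_2+I)^{-1}\preceq(S_l+I)^{-1}$ for $l=1,2$. The set $\mathcal I$ has the same law as its complement, and $R_i\ge|\omega_i|$. Therefore
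$$R^\star\ge\mathbb EV\ge\mathbb E\Phi\ge d/(2\pi^2). \tag{9}$$
This completes the proof. □

### 8.3 Proof of Theorem 2

The $r$ pairs of error and label are independent, identically distributed and almost surely distinct. The ball misses $x$ exactly when the real pair is the largest in lexicographic order, which has probability $1/r$. The bound on $\mathbb E\Delta^2$ follows from (4), since a maximum is at most a sum.

For the lower bound, keep the notation of (8) and put $\phi=\mathbb E\Phi$. By (9), we may assume that $\phi$ exceeds a large absolute constant.

We first show that $\Phi$ is concentrated. Removing a term $vv^\top$ from a sum $S$ of rank-one positive semidefinite matrices lowers $\mathrm{df}$ by
$$\frac{v^\top(S_-+I)^{-2}v}{1+v^\top(S_-+I)^{-1}v}\le v^\top(S+I)^{-1}v,\qquad S_-=S-vv^\top .$$
These bounds are at most one and sum to $\mathrm{df}(S)$. The Efron–Stein inequality gives $\operatorname{Var}\Phi\le\phi$, so $\mathbb P(\Phi<\phi/2)\le4/\phi$.

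Given $(z,\mathcal F)$, the negative log-density of $U_{\mathcal I}$ has Hessian at least $\Gamma=\frac{\pi^2}2I+D^\top D$. The Brascamp–Lieb inequality [5] then states that, conditionally,
$$\operatorname{Var}g\le\mathbb E[\nabla g^\top\Gamma^{-1}\nabla g].$$
We use it twice.

- Applied to the coordinates of $x$, it gives $V\le2\Phi$. Together with (8), this implies $\mathbb P(V\ge\Phi/2\mid\mathcal F)\ge1/3$. Hence $\mathbb P(V\ge\phi/4)\ge0.3$ for large $\phi$.
- Applied to $\|x-c\|$, where $c$ is the centre of the competing ball, it gives conditional variance at most one. The conditional mean of $\|x-c\|$ is thus at least $\sqrt{(V-1)_+}$.

Chebyshev's inequality now yields $\mathbb P(\|x-c\|^2>\phi/16)\ge1/4$ for large $\phi$. Coverage $0.9$ forces $\mathbb P(\Delta'^2>\phi/16)\ge0.15$, and (9) completes the proof. □

### 8.4 Proof of Theorem 3

Exact coverage follows as in Section 8.3, conditionally on $H$. The cost is that of $r(J+1)$ runs of Algorithm 2.

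Consider round $j$, and suppose first that the appended value is drawn from $\mathcal N(x_*,\sigma_j^2)$. The rescaled data then follow (1) with matrix $H/\sigma_j$. This matrix satisfies Assumption 2, and its value of $d$ is no larger than that of $H$. By (4), exchangeability and the random permutation, the mean squared error at the appended row is $O(\sigma_j^2K/n)$.

In the actual procedure the appended value has law $\mathcal N(u_j,\sigma_j^2)$. Condition on all the other variables used up to and including this round. On the event $\mathcal G_j=\{|u_j-x_*|\le\sigma_j\}$, the likelihood ratio of the actual law to the ideal one has second moment at most $\exp(1)$. The Cauchy–Schwarz and Jensen inequalities give
$$\mathbb E\big[|u_{j+1}-x_*|\,\mathbf 1_{\mathcal G_j}\big]=O\big(\sigma_j\sqrt{K/n}\big). \tag{10}$$

By Assumption 2, $|x_*|\le mQ\le\sigma_0$ except with probability $n^{-2}$. For $j<J$, Markov's inequality and (10) give
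$$\mathbb P(\mathcal G_j\setminus\mathcal G_{j+1})=O\big(\sqrt{K/n}\big).$$
Sum these probabilities and apply (10) once more, with $\sigma_J=1$. We obtain
$$\mathbb P\big(|u_{J+1}-x_*|>\tau\sqrt{K/n}\big)=O\big(1/\tau+L\sqrt{K/n}\big).$$
A union bound over the $r-1$ simulations completes the proof. □
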